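# PAIRWISE-MAX RELU REPRESENTATIONS OF WIDTH AT MOST $28^n$ AT THE LEAST SIDE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pairwise-max model of side size $k$, a hinge is the ReLU of a difference of two sums of $k$ features $\max(x_i,x_j)$, and any linear combination of features is free. Let $W^*(n,k)$ be the least number of hinge directions in an exact formula for the maximum of $n$ real numbers. This width is known for $k=2$, and a dimension obstruction makes it infinite when $n>2k+2$. We prove
$$W^*(n,k)\le 28^n\qquad\text{whenever } n\le 2k+2 .$$
Thus single-exponential width is available even at the least side size that the obstruction permits. The coefficients are rational, and every hinge is supported on a noncrossing forest. In the same range, one set of at most $28^n$ directions represents all linear combinations of maxima of subsets of the inputs, and some such combination needs $2^n-O(n^2)$ directions. We do not prove a matching lower bound for the maximum itself.

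*Key words and phrases.* ReLU networks, maximum function, sparse representations, noncrossing forests, Koszul complex.

## 1. Introduction

One hinge $\rho(t)=\max(0,t)$ compares two numbers. A signed sum of hinges can compare many, provided its unwanted bends cancel. Schroeder [1] measured the price of this cancellation in a fixed dictionary. The features are $m_{ij}=\max(x_i,x_j)$, with $m_{ii}=x_i$. A hinge of *side size* $k$ compares two sums of $k$ features, and width counts nonparallel hinge directions. His main theorem is
$$W^*(5,2)=6,\qquad W^*(6,2)=33 .$$
Side size two fails from seven inputs on, and he leaves larger side sizes open. We bound the width for all of them.

**Theorem 1.1 (Width at every side size).** *Let $n\ge3$ and $k\ge1$. In the model of Definition 2.1,*
$$\boxed{\,W^*(n,k)\le 28^n\ \text{ if } n\le 2k+2,\qquad W^*(n,k)=+\infty\ \text{ if } n>2k+2.\,}$$
*In the first case the identity holds on $\mathbb R^n$ and has rational coefficients. In each hinge, the features $m_{ij}$ with $i\ne j$ have coefficients $\pm1$ and form a noncrossing forest.*

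The second case is the obstruction of Rueß et al. [3], which we reprove. The first case is our contribution. It shows that $\lfloor (n-1)/2\rfloor$ is the least side size for every $n\ge 3$, and that passing to this extreme keeps the width single-exponential.

The same hinges serve more functions. Write $\mathrm{MAX}_S(x)=\max_{i\in S}x_i$. The linear combinations of these maxima include all order statistics and all Lovász extensions [1, Lemma 3.4].

**Theorem 1.2 (All combinations of maxima).** *Let $n\ge3$, $k\ge1$ and $r=\min(n,2k+2)$. Let $f=\sum_{\varnothing\ne S\subseteq[n]}\alpha_S\mathrm{MAX}_S$ with rational $\alpha_S$.*

1. *The function $f$ has a representation of side size $k$ if and only if $\alpha_S=0$ whenever $|S|>2k+2$.*
2. *One set of at most $28^r\binom nr$ directions represents all such $f$.*
3. *Some such $f$ needs at least $\sum_{s=3}^r\binom ns$ directions.*

For $n\le2k+2$, the worst-case width in this class is therefore $2^{\Theta(n)}$. For fixed $k$ it is $\Theta(n^{2k+2})$.

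### 1.1. Why factorially many hinges are not needed

At the least side size a hinge can contain almost $n$ pairs, so the dictionary has $2^{\Theta(n\log n)}$ members. Summing one hinge over all coordinate permutations can already produce factorially many directions.

We keep the inputs in a fixed order instead, and build the identity on larger and larger subsets. On each subset we add only edges between consecutive elements. Such an edge cannot cross an earlier one, and there are only exponentially many noncrossing graphs. The difficulty is to do this with at most $k$ features on each side.

### 1.2. The argument in three steps

First, we show that a family of cubical chains satisfying simple boundary equations gives an exact identity. Second, we solve those equations in a power-series complex, where the solution is explicit. Third, we transfer the solution to chains of side size $k$. The transfer works in degrees up to $2k$, and $n$ inputs require degree $n-2$. This gives the threshold $n\le 2k+2$.

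### 1.3. Place among earlier results

Bakaev et al. [2] represented $\mathrm{MAX}_5$ with two hidden layers. Rueß et al. [3] reached twelve inputs at the least side size by exact computation, and Wang and Basu [4] independently found identities for up to eight inputs. Brunck et al. [5] proved that two hidden layers suffice for every $n$; they also report a concurrent proof by Tallavarjula and Rastegar. The best general width bound that we know is Zimmermann's [6]. For unrestricted two-hidden-layer networks, Safran [8] gives a quadratic lower bound.

| Representation | Inputs | Side size | Width |
|---|---|---|---|
| Schroeder [1] | $5,\ 6$ | $2$ | $6,\ 33$ (optimal) |
| Rueß et al. [3] | $5\le n\le12$ | $\lfloor (n-1)/2\rfloor$ | sums of permutation orbits |
| Zimmermann [6] | all $n\ge3$ | at most $n-1$ | $2^{O(n\log n)}$ |
| Theorem 1.1 | all $n\ge3$ | $\lfloor (n-1)/2\rfloor$ | at most $28^n$ |

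*Table 1. Exact pairwise-max identities for the maximum.*

Our closest precursor in method is the homological proof in [5]. It builds chains of parallelepipeds face by face, fills cycles using a basis of edge directions, and takes cones over the result. Cheng [7] writes the same scheme as a double complex with a triangle class at the bottom. We take this framework from them. The new ingredients are the noncrossing restriction, the comparison in Lemma 4.1 that controls side size, and the use of power series in place of their dilations.

Section 3 uses a form of the Shintani cocycle for half-open cones [9] and a vertex sum in the style of Lawrence [10]. The algebra in Section 4 follows McDuff's picture of positive and negative particles that can annihilate [11].

### 1.4. Guide to the sections

Section 2 defines and counts the dictionary. Section 3 gives the criterion for an identity, and Section 4 constructs chains that meet it. Section 5 proves the negative statements. The example in Section 6 can be read as soon as the definitions in Section 4.1 are in place.

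## 2. The model and a noncrossing dictionary

Put $[n]=\{1,\dots,n\}$. A function is *feature-linear* if it is a linear combination of the $m_{ij}$.

**Definition 2.1 (Directional width [1]).** A representation of $f$ of side size $k$ is an identity on $\mathbb R^n$,
$$f=L+\sum_{t=1}^W c_t\,\rho\Big(\sum_{e\in B_t}m_e-\sum_{e\in A_t}m_e\Big),$$
where $L$ is feature-linear, $A_t$ and $B_t$ are multisets of $k$ features, and all coefficients are rational. The coefficient vectors of the hinge arguments must be nonzero and pairwise nonparallel. The least $W$ for $f=\mathrm{MAX}_{[n]}$ is $W^*(n,k)$, with value $+\infty$ if there is no representation.

Parallel hinges can be merged, by homogeneity and $\rho(-g)=\rho(g)-g$. So it suffices to bound the number of hinges. Adding the same feature to both sides shows that smaller side sizes are included in larger ones.

Two edges $ac$ and $bd$ *cross* if $a<b<c<d$. For $S\subseteq[n]$, let $\mathcal N(S,k)$ be the set of forms
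$$g=\sum_{e\in F}\epsilon_em_e+\sum_{i\in S}q_ix_i,$$
where $F$ is a noncrossing forest on $S$, $\epsilon_e=\pm1$, $q\in\mathbb Z^S$, and
$$\sum_e\epsilon_e+\sum_iq_i=0,\qquad |F|+\|q\|_1\le2k .$$
Each $\rho(g)$ is zero or a hinge of side size $k$.

**Lemma 2.2 (A small spanning set).** *If $|S|=r$ and $2k\le r-1$, then at most $28^r$ of the functions $\rho(g)$, $g\in\mathcal N(S,k)$, span all of them over $\mathbb Q$.*

*Proof.* Root each component of $F$ at its least vertex. Call $g$ *reduced* if $\epsilon_{ij}q_j\ge0$ whenever $i$ is the parent of $j$.

At every input, the two numbers $m_{ij}-x_j$ and $x_i-m_{ij}$ are $0$ and $x_i-x_j$ in some order. Hence, for $\epsilon=\pm1$,
$$\rho\big(g_0+\epsilon(m_{ij}-x_j)\big)+\rho\big(g_0+\epsilon(x_i-m_{ij})\big)=\rho(g_0)+\rho\big(g_0+\epsilon(x_i-x_j)\big).$$
If $g$ is not reduced at $j$, take it as the first argument, with $\epsilon=\epsilon_{ij}$. The other three arguments then lie in $\mathcal N(S,k)$. The second has the same forest and a smaller value of $\sum_v|q_v|\operatorname{depth}(v)$. The last two have fewer edges. By induction, the reduced forms suffice.

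Fix $F$ with $c$ components. Then $|F|=r-c$ and $\|q\|_1\le c-1$. At a nonroot vertex, a reduced form is specified by one sign and one nonnegative integer. The number of reduced forms on $F$ is therefore at most
$$5^{c-1}\sum_{(\epsilon,q)\text{ reduced}}5^{-\|q\|_1}
\le5^{c-1}\Big(\frac52\Big)^{r-c}\Big(\frac32\Big)^c=\frac15\Big(\frac52\Big)^r3^c .$$

Let $a_r$ be the sum of $3^{c(F)}$ over noncrossing forests on $r$ ordered points, and put $\Phi(z)=\sum_{r\ge0}a_rz^r$. The generating function of noncrossing trees by vertices is $T(y)=yR(y)$, where $R=1+yR^3$ [12]. Each vertex in the component of the first point is followed by a gap carrying an arbitrary noncrossing forest. Thus $\Phi=1+3T(z\Phi)$.

Both series are coefficientwise increasing limits of the iteration of their equations from $1$. Since $1+\frac9{64}(\frac43)^3=\frac43$, this gives $R(\frac9{64})\le\frac43$ and $T(\frac9{64})\le\frac3{16}$. Since $\frac9{100}\cdot\frac{25}{16}=\frac9{64}$, it then gives $\Phi(\frac9{100})\le\frac{25}{16}$. So there are at most
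$$\frac15\Big(\frac52\Big)^r\cdot\frac{25}{16}\Big(\frac{100}9\Big)^r=\frac5{16}\Big(\frac{250}9\Big)^r<28^r$$
reduced forms. □

## 3. An exact criterion on all real inputs

### 3.1. Coherent families of cubes

Let $V_S$ be the space of rational vectors supported on $S$ with coordinate sum zero. For an edge $e=ij$ with $i<j$, put $v_e=\mathbf e_j-\mathbf e_i$.

Take commuting invertible variables $X_i$ and anticommuting variables $\eta_e$. A *$d$-cube on $S$* is a monomial
$$Q=X^p\eta_{e_1}\cdots\eta_{e_d},$$
where $p\in V_S$ is integral and the $e_a$ are distinct edges in $S$. It stands for the parallelepiped with vertices $p_I=p+\sum_{a\in I}v_{e_a}$, $I\subseteq[d]$. Chains are rational combinations of cubes. The boundary $\partial$ is the graded derivation with $\partial X_i=0$ and $\partial\eta_e=X^{v_e}-1$.

Call $X_i$ and $X_i\eta_{ij}$ *positive factors*. They stand for the point $\mathbf e_i$ and the segment $[\mathbf e_i,\mathbf e_j]$. Their reflections $X_i^{-1}$ and $X_j^{-1}\eta_{ij}$ are *negative factors*. A cube is *$k$-admissible* if its edges are noncrossing and, up to sign, it is a product of at most $k$ positive factors and equally many negative factors, all indexed in $S$.

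For $S=\{s_0<\dots<s_m\}$, write $S_i=S\setminus\{s_i\}$. For chains indexed by sets, put
$$(\delta C)_S=\sum_{i=0}^m(-1)^iC_{S_i}.$$
Then $\delta^2=0$, and $\delta$ commutes with $\partial$.

A *coherent family up to size $r$* assigns a chain $C_S$ of $(|S|-2)$-cubes on $S$ to each $S\subseteq[n]$ with $3\le|S|\le r$, subject to two conditions.

- **(C1)** For $S=\{i<j<l\}$, we have $\partial C_S=0$, and setting every $X_a=1$ turns $C_S$ into $\eta_{ij}+\eta_{jl}-\eta_{il}$.
- **(C2)** For $|S|\ge4$, we have $\partial C_S=(\delta C)_S$.

**Proposition 3.1 (Chain criterion).** *Suppose that a coherent family up to size $r$ uses only $k$-admissible cubes. Then, for $1\le |S|\le r$, the function $\mathrm{MAX}_S$ is a rational combination of features and of hinges $\rho(g)$ with $g\in\mathcal N(S,k)$.*

### 3.2. A sum over vertices

Let $m=|S|-1$. A *symbol* on $V_S$ is an alternating real function $\sigma$ of $m$ nonzero vectors. It must vanish on dependent tuples, be unchanged when an argument is multiplied by a nonzero rational, and satisfy
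$$\sum_{i=0}^m(-1)^i\sigma(w_0,\dots,\widehat{w_i},\dots,w_m)=0. \tag{3.1}$$

Fix $x\in\mathbb R^n$. For a $d$-cube $Q$ and an alternating function $\sigma$ of $d+1$ vectors, define
$$H_\sigma(Q)=\sum_{I\subseteq[d]}(-1)^{d-|I|}\,(x\cdot p_I)\,\sigma(p_I,v_{e_1},\dots,v_{e_d}).$$
Terms with $p_I=0$ are omitted, and $H_\sigma$ is extended linearly to chains. The corresponding sum for the simplex is
$$G_\sigma(S)=\sum_{j=0}^m(-1)^jx_{s_j}\,\sigma\big((\mathbf e_{s_i}-\mathbf e_{s_j})_{i\ne j}\big).$$

**Lemma 3.2.** *For a coherent family and every symbol $\sigma$ on $V_S$, we have $H_\sigma(C_S)=G_\sigma(S)$.*

*Proof.* Fix a nonzero $w\in V_S$ and put $\sigma'=\sigma(w,\,\cdot\,)$. Equation (3.1) gives
$$\sigma(w_1,\dots,w_m)=\sum_{i=1}^m(-1)^{i-1}\sigma'(w_1,\dots,\widehat{w_i},\dots,w_m). \tag{3.2}$$
If $w_1,\dots,w_m$ lie in $V_{S_j}$, they are dependent and the left side vanishes. So $\sigma'$ restricts to a symbol on each $V_{S_j}$.

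Apply (3.2) to the $j$th term of $G_\sigma(S)$. The term omitting $s_i$ gets the sign $(-1)^{i+j}$ if $i<j$, and $(-1)^{i+j-1}$ if $i>j$. In $S_i$, the vertex $s_j$ has index $j-1$ and $j$, respectively. Therefore
$$G_\sigma(S)=-\sum_i(-1)^iG_{\sigma'}(S_i). \tag{3.3}$$

Next apply (3.2) to each term of $H_\sigma(Q)$, with $d=m-1$. The terms that omit an edge add up to $-H_{\sigma'}(\partial Q)$, so
$$H_\sigma(Q)=\sigma'(v_{e_1},\dots,v_{e_d})\sum_I(-1)^{d-|I|}\,x\cdot p_I\;-\;H_{\sigma'}(\partial Q).$$
The sum over $I$ equals $x\cdot v_{e_1}$ if $d=1$, and vanishes if $d\ge2$.

For $|S|=3$, the sets $S_i$ are edges, and (C1) gives
$$H_\sigma(C_S)=\sum_i(-1)^i(x\cdot v_{S_i})\,\sigma'(v_{S_i}).$$
Since $G_{\sigma'}(e)=-(x\cdot v_e)\sigma'(v_e)$ for an edge $e$, this agrees with (3.3). For $|S|\ge4$, condition (C2) gives
$$H_\sigma(C_S)=-\sum_i(-1)^iH_{\sigma'}(C_{S_i}).$$
Induction and (3.3) finish the proof. □

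### 3.3. The symbol that produces hinges

Choose positive reals $\xi_{s_1},\dots,\xi_{s_m}$ that are linearly independent over $\mathbb Q$. Let $\xi_{s_0}$ be minus their sum. The vector $\xi$ lies in the real span of $V_S$, but not in the real span of any proper subspace of $V_S$.

Call $x$ *generic* if $x\cdot w\ne0$ for all nonzero $w\in V_S$. Generic inputs are dense. Normalize the determinant on $V_S$ by $\det(v_{s_0s_1},\dots,v_{s_0s_m})=1$. For a basis $w_1,\dots,w_m$ of $V_S$, write $\xi=\sum\lambda_iw_i$ and put
$$\sigma(w_1,\dots,w_m)=\operatorname{sgn}\det(w_1,\dots,w_m)\prod_{i=1}^m\big(\mathbf 1[x\cdot w_i<0]-\mathbf 1[\lambda_i<0]\big). \tag{3.4}$$
Put $\sigma=0$ on dependent tuples.

**Lemma 3.3.** *For generic $x$, formula (3.4) defines a symbol, and $G_\sigma(S)=\mathrm{MAX}_S(x)-\mathrm{MAX}_{S_0}(x)$.*

*Proof.* The function is alternating and invariant under positive scaling. Negating $w_i$ negates both the determinant and the $i$th factor.

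In checking (3.1), we may therefore assume $x\cdot w_i<0$ for all $i$. The product in (3.4) then indicates whether all $\lambda_i$ are positive. We may also assume that $w_0,\dots,w_m$ span $V_S$, since otherwise every term is zero.

The solutions of $\sum_{i=0}^m\lambda_iw_i=\xi$ form a line with direction
$$\mu_i=(-1)^i\det(w_0,\dots,\widehat{w_i},\dots,w_m).$$
As $\sum_i\mu_i(x\cdot w_i)=0$, the vector $\mu$ has entries of both signs. By the choice of $\xi$, no solution has two zero coordinates, and none has $\lambda_i=0$ when $\mu_i=0$. So the nonnegative solutions form either the empty set or a bounded segment with two distinct ends. The nonzero terms of (3.1) correspond to these ends, and an end with $\lambda_i=0$ contributes $\operatorname{sgn}\mu_i$. The two signs are opposite, which proves (3.1).

In the $j$th term of $G_\sigma(S)$, the determinant is $(-1)^j$ and the coordinates of $\xi$ are the numbers $\xi_{s_i}$, $i\ne j$. The factor for $i\ne0$ is $\mathbf 1[x_{s_i}<x_{s_j}]$, and the factor for $i=0$ is $-\mathbf 1[x_{s_0}>x_{s_j}]$. The total is $x_{s_0}-\mathrm{MAX}_{S_0}(x)$ if $x_{s_0}$ is the largest coordinate in $S$, and zero otherwise. □

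*Proof of Proposition 3.1.* Maxima of one or two coordinates are features, so let $|S|\ge3$. Use the symbol (3.4), and let $Q$ be a $k$-admissible $d$-cube with $d=m-1$.

If $p,v_{e_1},\dots,v_{e_d}$ are dependent, then $H_\sigma(Q)=0$. Otherwise the edges form a noncrossing forest. Write $\xi=\lambda_0p+\sum_a\lambda_av_{e_a}$. When $p$ is replaced by $p_I$, the determinant is unchanged, and $\lambda_a$ becomes $\lambda_a-\lambda_0$ for $a\in I$. Put
$$\psi(t)=t\big(\mathbf 1[t<0]-\mathbf 1[\lambda_0<0]\big)=\mathbf 1[\lambda_0>0]\,t-\rho(t),\qquad \beta_a=\mathbf 1[x\cdot v_{e_a}<0].$$
Then, with a sign independent of $x$,
$$H_\sigma(Q)=\pm\sum_I\psi(x\cdot p_I)\prod_{a\notin I}\big(\mathbf 1[\lambda_a<0]-\beta_a\big)\prod_{a\in I}\big(\beta_a-\mathbf 1[\lambda_a<\lambda_0]\big). \tag{3.5}$$

The number $x\cdot p_I$ is a sum of contributions from the factors of $Q$. A factor $X_i^{\pm1}$ contributes $\pm x_i$. A positive factor with edge $e_a=ij$ contributes $x_i$ if $a\notin I$, and $x_j$ if $a\in I$. A negative factor with this edge contributes $-x_j$ and $-x_i$, respectively. For any function $\phi$,
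$$\beta_a\big(\phi(x_j)-\phi(x_i)\big)=\phi(x_j)-\phi(m_{ij}),$$
$$\beta_a\big(\phi(-x_i)-\phi(-x_j)\big)=\phi(-m_{ij})-\phi(-x_j).$$
Sum (3.5) over one edge at a time, using these identities to remove $\beta_a$. The result is an integer combination of functions $\psi(g)$, with coefficients independent of $x$.

In each $g$, a positive factor has become a feature and a negative factor has become minus a feature. The only possible features with two distinct indices are the edges of $Q$. Hence $g\in\mathcal N(S,k)$.

By Lemmas 3.2 and 3.3, $\mathrm{MAX}_S-\mathrm{MAX}_{S_0}$ equals a rational combination of the required kind at all generic inputs. Continuity extends the identity to $\mathbb R^n$. Since $\mathcal N(S_0,k)\subseteq\mathcal N(S,k)$, induction on $|S|$ completes the proof. □

## 4. The construction

Fix $k\ge1$. We construct a coherent family of $k$-admissible cubes up to size $2k+2$.

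### 4.1. Two complexes

For $S\subseteq[n]$, form the free graded-commutative $\mathbb Q$-algebra on the generators in Table 2, with indices in $S$ and $i<j$. Even generators are polynomial and odd generators are exterior.

| Generator | Degree | Weight | Boundary | Image under $\pi$ |
|---|---|---|---|---|
| $u_i$ | 0 | $(1,0)$ | $0$ | $X_i$ |
| $\bar u_i$ | 0 | $(0,1)$ | $0$ | $X_i^{-1}$ |
| $z$ | 0 | $(1,1)$ | $0$ | $1$ |
| $\theta_{ij}$ | 1 | $(1,0)$ | $u_j-u_i$ | $X_i\eta_{ij}$ |
| $\bar\theta_{ij}$ | 1 | $(0,1)$ | $\bar u_j-\bar u_i$ | $-X_j^{-1}\eta_{ij}$ |
| $h_i$ | 1 | $(1,1)$ | $u_i\bar u_i-z$ | $0$ |
| $h_{ij}$ | 2 | $(1,1)$ | $u_i\bar\theta_{ij}+\bar u_j\theta_{ij}+h_i-h_j$ | $0$ |

*Table 2. The weight records the use of the two sides of a hinge. The generators $h$ record the cancellation of a positive point against a negative one.*

Extend $\partial$ as a graded derivation and $\pi$ multiplicatively. Substitution in the table shows that $\partial^2=0$, that $\partial$ preserves weight, and that $\pi\partial=\partial\pi$.

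The *graph* of a monomial consists of the edges $ij$ for which $\theta_{ij}$, $\bar\theta_{ij}$ or $h_{ij}$ occurs. The boundary never adds an edge. Hence the monomials of weight $(k,k)$ with noncrossing graph span a complex $\mathcal M(S)$. Each of them is sent by $\pi$ to zero or to plus or minus a $k$-admissible cube.

For the second complex, let $\Lambda_S$ be the ring of rational formal power series in the differences $t_j-t_i$, $i,j\in S$. Take anticommuting generators $\tau_{ij}$ of degree one, with $\partial\tau_{ij}=t_j-t_i$. Let $\mathcal P(S)$ be the $\Lambda_S$-span of their products with noncrossing graph. Define a chain map $\varphi:\mathcal M(S)\to\mathcal P(S)$ by applying $\pi$ and then substituting
$$X^p\mapsto\exp(p\cdot t),\qquad \eta_{ij}\mapsto\frac{\exp(t_j-t_i)-1}{t_j-t_i}\,\tau_{ij}.$$

Both complexes and the map $\varphi$ are compatible with inclusions $S'\subseteq S$.

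### 4.2. Comparing their homology

**Lemma 4.1 (Comparison).** *For $|S|\ge2$, the map $\varphi$ induces a bijection on homology in degrees below $2k$ and a surjection in degree $2k$.*

*Proof.* Call an edge *short* if its ends are consecutive in $S$, and *long* otherwise. A short edge crosses no edge in $S$, so the noncrossing condition concerns long edges only.

Recall that a quasi-isomorphism is a chain map that is bijective on homology. We use the following standard fact. If a chain map respects filtrations that are finite in each degree, and is a quasi-isomorphism on successive quotients, then it is a quasi-isomorphism.

Let $\mathcal X$ be spanned by the noncrossing monomials in $\theta_e,\bar\theta_e,h_e$ with $e$ long. Give it the boundary
$$\partial\theta_e=\partial\bar\theta_e=0,\qquad \partial h_e=\theta_e+\bar\theta_e .$$
Let $\mathcal X'$ and $\mathcal X''$ be the subcomplexes in which the first weight, respectively the second weight, is at most $k$. Let $\mathcal E$ be the rational span of the noncrossing products of long $\tau_e$, with zero boundary. There are three chain maps.

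- The map $\mathsf a:\mathcal M(S)\to\mathcal X'\cap\mathcal X''$ sends $u_i,\bar u_i,z$ to $1$, and sends $h_i$ and all generators on short edges to $0$.
- The map $\mathsf b:\mathcal P(S)\to\mathcal E$ sets $t=0$ and sends the short $\tau_e$ to $0$.
- The map $\mathsf c:\mathcal X\to\mathcal E$ sends $\theta_e,\bar\theta_e,h_e$ to $\tau_e,-\tau_e,0$.

They satisfy $\mathsf b\varphi=\mathsf c\,\mathsf a$.

*Step 1: $\mathsf b$ is a quasi-isomorphism.* Filter by the number of long edges. In a successive quotient, each product of long generators is multiplied by a copy of $\Lambda_S\otimes\bigwedge(\tau_e:e\text{ short})$. The short differences are the variables of the power-series ring $\Lambda_S$. So this is their Koszul complex, whose homology is $\mathbb Q$ in degree zero, detected by setting $t=0$.

*Step 2: $\mathsf a$ is a quasi-isomorphism.* Let $\mathcal A$ be the subalgebra generated by $u_i,\bar u_i,z,h_i$ and the generators on short edges. Put $s=\min S$. Another system of free generators of $\mathcal A$ consists of $u_s,\bar u_s$ and the pairs
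$$(y,\partial y),\qquad y=h_s\quad\text{or}\quad y\in\{\theta_e,\bar\theta_e,h_e\}\text{ with }e\text{ short}.$$
Indeed, the short edges form a path. Their boundaries and $\partial h_s$ can be solved successively for the remaining $u_i$, $\bar u_i$, for $z$, and for the remaining $h_i$.

In characteristic zero, each pair $(y,\partial y)$ generates an algebra with homology $\mathbb Q$. By the Künneth formula, $H(\mathcal A)=\mathbb Q[u_s,\bar u_s]$. Thus each weight component of $\mathcal A$ has homology $\mathbb Q$ in degree zero, detected by $\mathsf a$.

Now filter $\mathcal M(S)$ and $\mathcal X'\cap\mathcal X''$ by the degree contributed by long generators. The boundary of a long generator lowers this degree. In a successive quotient of $\mathcal M(S)$, each long monomial of weight $(w,\bar w)$, with $w,\bar w\le k$, is therefore multiplied by the component of $\mathcal A$ of weight $(k-w,k-\bar w)$. The map $\mathsf a$ replaces this component by its homology $\mathbb Q$, as required.

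*Step 3: the weight bounds are harmless in low degree.* Filter $\mathcal X$ by the first weight. On successive quotients the boundary becomes $\partial h_e=\theta_e$. Fix the number of generators on each long edge, so that the complex is a tensor product over edges. An edge carrying $j\ge2$ generators gives an acyclic factor, because
$$h_e^j\mapsto j\,h_e^{j-1}\theta_e,\qquad h_e^{j-1}\bar\theta_e\mapsto(j-1)\,h_e^{j-2}\theta_e\bar\theta_e .$$
An edge carrying one generator gives a factor with homology spanned by $\bar\theta_e$. Hence every quotient of positive first weight is acyclic.

The part of first weight zero is spanned by products of the $\bar\theta_e$. We have shown that its inclusions into $\mathcal X'$ and into $\mathcal X$ are quasi-isomorphisms, and $\mathsf c$ maps it isomorphically onto $\mathcal E$. So $\mathsf c:\mathcal X'\to\mathcal E$ is a quasi-isomorphism, and $\mathcal X/\mathcal X'$ is acyclic. Exchanging the two weights shows that $\mathcal X/\mathcal X''$ is acyclic too.

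In $\mathcal X$, the degree of a monomial is the sum of its two weights. Thus $\mathcal X'+\mathcal X''=\mathcal X$ in all degrees up to $2k+1$, and the inclusion
$$\mathcal X'/(\mathcal X'\cap\mathcal X'')\longrightarrow\mathcal X/\mathcal X''$$
is bijective in those degrees. The complex on the left consequently has no homology in degrees up to $2k$. By the long exact sequence, $\mathcal X'\cap\mathcal X''\to\mathcal X'$ is bijective on homology below degree $2k$ and surjective in degree $2k$. Together with $\mathsf b\varphi=\mathsf c\,\mathsf a$, this proves the lemma. □

We use the lemma in the following form.

**Corollary 4.2 (Filling).** *Let $1\le d\le2k$. Suppose that $Z\in\mathcal M(S)$ is a cycle of degree $d-1$, and that $U\in\mathcal P(S)$ has degree $d$ with $\partial U=\varphi Z$. Then there are $B\in\mathcal M(S)$ of degree $d$ and $Y\in\mathcal P(S)$ of degree $d+1$ with*
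$$\partial B=Z,\qquad \varphi B=U+\partial Y .$$

*Proof.* Injectivity in degree $d-1$ gives $B_0$ with $\partial B_0=Z$. Then $U-\varphi B_0$ is a cycle. Surjectivity in degree $d$ writes it as $\varphi B_1-\partial Y$ with $\partial B_1=0$. Take $B=B_0+B_1$. □

### 4.3. Solving the boundary equations

**Proposition 4.3.** *There is a coherent family of $k$-admissible cubes up to size $2k+2$.*

*Proof.* Put $\omega_S=\tau_{ij}+\tau_{jl}-\tau_{il}$ for $S=\{i<j<l\}$, and $\omega_S=0$ for all other sizes. Then $\partial\omega=0$. Also $\delta\omega=0$, since $\omega=\delta\tau$.

We construct $B_S\in\mathcal M(S)$ of degree $|S|-2$ and $Y_S\in\mathcal P(S)$ of degree $|S|-1$ such that
$$\partial B_S=(\delta B)_S,\qquad \varphi B_S=\omega_S+(\delta Y)_S+\partial Y_S. \tag{4.1}$$
Both are zero for $|S|\le2$. Let $3\le|S|\le2k+2$, and assume that (4.1) holds on smaller sets. Put
$$Z=(\delta B)_S,\qquad U=\omega_S+(\delta Y)_S .$$
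Then $\partial Z=(\delta^2B)_S=0$, and
$$\varphi Z=(\delta\omega+\delta^2Y+\delta\partial Y)_S=\partial U .$$
Corollary 4.2, with $d=|S|-2$, supplies $B_S$ and $Y_S$.

Set $C_S=\pi B_S$. The first equation in (4.1) gives (C2) and the cycle condition in (C1). For $|S|=3$, the second equation reads $\varphi B_S=\omega_S+\partial Y_S$. Setting $t=0$ kills $\partial Y_S$ and gives the rest of (C1). □

**Corollary 4.4 (Upper bound).** *Let $S\subseteq[n]$ have $r\ge3$ elements. There are at most $28^r$ forms in $\mathcal N(S,\lfloor (r-1)/2\rfloor)$ whose hinges, together with the features, span over $\mathbb Q$ every $\mathrm{MAX}_{S'}$ with $\varnothing\ne S'\subseteq S$.*

*Proof.* For $k=\lfloor (r-1)/2\rfloor$ we have $2k+1\le r\le2k+2$. Apply Propositions 4.3 and 3.1, the inclusion $\mathcal N(S',k)\subseteq\mathcal N(S,k)$, and Lemma 2.2. □

**Corollary 4.5 (An ordinary network).** *For $n\ge3$, the maximum of $n$ reals is computed by a rational, bias-free ReLU network with hidden widths $\binom n2+2n$ and at most $28^n+2$. All but two second-layer units have integer incoming weights of total absolute value at most $3(n-1)$.*

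*Proof.* Use the conversion of [1, Proposition 2.3]. The first layer computes $\rho(x_i-x_j)$ for $i<j$ and $\rho(\pm x_i)$. Each feature is a signed sum of at most three of these units, and each hinge of Corollary 4.4 contains at most $n-1$ features, counted with multiplicity. Two further units carry the free term as $L=\rho(L)-\rho(-L)$. □

## 5. Why side size $k$ stops at $2k+2$ inputs

The functions $\mathrm{MAX}_S$ are linearly independent, since the matrix
$$\mathrm{MAX}_S(-\mathbf 1_U)=-\mathbf 1[S\subseteq U]$$
is triangular with nonzero diagonal. The next argument is the dimension obstruction of [3], written with the face operators used in [6].

**Proposition 5.1.** *If $f=\sum_S\alpha_S\mathrm{MAX}_S$ has a representation of side size $k$, even with real coefficients, then $\alpha_S=0$ for $|S|\ge2k+3$.*

*Proof.* For a polytope $P$, write $f_P(x)=\max_{y\in P}x\cdot y$. Let $\mathcal L_j$ be the real span of the $f_P$ with $\dim P\le j$. A sum of $k$ features is $f_P$ for a Minkowski sum $P$ of $k$ segments or points. Moreover,
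$$\rho(f_P-f_{P'})=f_{\operatorname{conv}(P\cup P')}-f_{P'}.$$
Hence $f\in\mathcal L_{2k+1}$.

On these spaces define the linear operator
$$D_if(x)=\lim_{t\to\infty}\big(f(x-t\mathbf e_i)-tf(-\mathbf e_i)-f(x+t\mathbf e_i)+tf(\mathbf e_i)\big).$$
It sends $f_P$ to $f_{P^-}-f_{P^+}$, where $P^-$ and $P^+$ are the faces minimizing and maximizing the $i$th coordinate. These faces either coincide or are both proper. So $D_i$ maps $\mathcal L_j$ into $\mathcal L_{j-1}$ for $j\ge1$, and kills linear functions. Also $D_i\mathrm{MAX}_S=\mathrm{MAX}_{S\setminus\{i\}}-x_i$ if $i\in S$ and $|S|\ge2$, and $D_i\mathrm{MAX}_S=0$ otherwise.

Apply $D_i$ successively for the elements of any set $U$ of size $2k+1$. The result is linear. Up to a linear function, it equals $\sum_{S\supsetneq U}\alpha_S\mathrm{MAX}_{S\setminus U}$. Linear independence gives $\alpha_S=0$ whenever $S\supseteq U$ and $|S\setminus U|\ge2$. □

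*Completion of Theorems 1.1 and 1.2.* Proposition 5.1 gives both impossibility statements. Put $r=\min(n,2k+2)$, so that $\lfloor (r-1)/2\rfloor\le k$. Applying Corollary 4.4 to every $r$-element subset of $[n]$ proves part 2 of Theorem 1.2 and the rest of part 1. The case $r=n$ gives the upper bound in Theorem 1.1.

For part 3, consider the representable functions $f$ modulo feature-linear functions. They form a rational vector space of dimension $N=\sum_{s=3}^r\binom ns$. Any set of fewer than $N$ directions represents only a proper subspace. The dictionary is finite, and a rational vector space is not a finite union of proper subspaces. Some $f$ therefore needs at least $N$ directions. □

## 6. At the threshold: four inputs with side size one

The smallest extremal case shows the mechanism. Put $A_{ijl}=\theta_{ij}+\theta_{jl}-\theta_{il}$. The chains $B_{ijl}=\bar u_iA_{ijl}$ have weight $(1,1)$, and their images satisfy (C1). Since $\delta A=0$,
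$$(\delta B)_{1234}=(\bar u_2-\bar u_1)A_{234}=\partial\big(\bar\theta_{12}A_{234}\big).$$
So we may take
$$B_{1234}=\bar\theta_{12}\,(\theta_{23}+\theta_{34}-\theta_{24}).$$
The first and third squares contain the origin and contribute nothing to the vertex sum. The middle square produces $\rho(m_{34}-m_{12})$, together with hinges from its faces.

A fifth input would call for a chain of degree three, and weight $(1,1)$ has no such monomial. In general, weight $(k,k)$ allows degree at most $2k$. Lemma 4.1 shows that the construction can use every one of those degrees.

## 7. Scope and further questions

The proofs use no computer search and have not been formalized. The coefficients come from linear algebra in Corollary 4.2, and we give no bound on their size.

The constant $28$ counts all reduced noncrossing forms, whether or not the identity needs them. It is not claimed to be optimal, and it does not improve the values $6$ and $33$ of [1]. The exponential lower bound in Theorem 1.2 concerns the hardest combination of maxima; it is not a lower bound for $W^*(n,k)$.

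Two questions remain. What is the exact growth rate of $W^*(2k+2,k)$, whose first two values are $1$ and $33$? And what is the exact value of $W^*(7,3)$, as asked in [1]?
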